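\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}

\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\conv}{conv}
\newcommand{\R}{\mathbb{R}}

\title{Event-Triggered Extremum Seeking on Coercive Convex Maps\\ at a Map-Independent Exponential Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper presents an event-triggered extremum seeking scheme for static maps with $n$ inputs that are only assumed to be convex and coercive, with a noise-free output. For every initial condition and every base probing frequency $\omega$, the output converges to its minimum at the exponential rate $\omega/(128\pi n)$. The inter-execution times have an explicit lower bound that is also independent of the map. The scheme is deterministic if the gradient is locally Lipschitz. For nonsmooth maps it uses small random shifts, and convergence is almost sure. The analysis concerns the actual closed loop and uses no averaging. The controller computes centroids of polyhedra, and this cost is not counted. On a normalized class of smooth convex maps, accuracy $\varepsilon$ takes $\mathcal O(n\ln(1/\varepsilon))$ control updates as $\varepsilon\to0$. For $n\ge6$, this order is optimal among deterministic schemes with dither amplitude at most $\sqrt\varepsilon$. For $n\ge5$, deterministic periodic and self-triggered schemes of bounded speed have at best a polynomial worst-case rate on the same class.
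\end{abstract}

\section{Introduction}

Extremum seeking control (ESC) optimizes an unknown map in real time. A sinusoidal dither is added to the input, the output is demodulated to estimate the gradient, and the estimate drives an integrator. The classical stability proof \cite{KW} is local and needs a nondegenerate Hessian. Semi-global practical stability holds under weaker conditions \cite{TNM}, and a vanishing dither removes the residual error on strongly convex maps \cite{YDK1}. For maps that grow like a higher power of the distance to the optimizer, exponential rates have been obtained with unboundedly growing frequencies \cite{YDK2} and with high-order Lie brackets \cite{GE}. Sampled-data ESC replaces the gradient law with a numerical optimization method \cite{TP,KNTM}.

When the loop is closed over a network, each control update has a cost. Event-triggered control (ETC) updates the input only when a monitored condition fails. This condition may be static \cite{T}, may have its own dynamics \cite{G}, or may be checked periodically \cite{HDT}.

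Rodrigues, Oliveira, Hsu, Diagne and Krstic \cite{R} combined ESC with ETC. Their Theorems 1 and 2 concern a quadratic map $y=Q(\theta)$ with definite Hessian, and assume known bounds on the terms of an associated Lyapunov equation. For dither amplitude $a$ and sufficiently large frequency $\omega$, they state the local estimates
\begin{equation}\label{eq:source}
\|\theta(t)-\theta^*\|\le M_\theta e^{-mt}+\mathcal O\Big(a+\frac1\omega\Big),\qquad
|y(t)-Q^*|\le M_ye^{-mt}+\mathcal O\Big(a^2+\frac1{\omega^2}\Big).
\end{equation}
The rate $m$ depends on the Hessian. So does the dwell time, which is computed for the average system. Newton-based \cite{RN}, co-designed \cite{Luo} and discrete-time \cite{RD} versions followed. The closest results for the actual closed loop are those of \cite{AP} and \cite{RS}. Abdelgalil and Poveda \cite{AP} prove semi-global practical stability, with a semi-global dwell time, for strongly convex $C^2$ maps with Lipschitz gradient. Rodrigues, Oliveira, Krsti\'c and Jiang \cite{RS} prove local practical exponential stability for quadratic maps by a small-gain argument. Both need positive curvature and a large frequency, and both leave a residual error. Maps that are not locally quadratic are identified in \cite[Section 2]{R} as beyond the available analysis, with only asymptotic practical stability suggested for them.

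This paper proves an exponential output estimate for every coercive convex map, including flat maps and, almost surely, nonsmooth ones. The estimate is global, has no residual term, and holds at any fixed frequency. The rate and the dwell time depend only on $n$ and $\omega$ (Theorem~\ref{thm:main}). Two lower bounds for deterministic schemes accompany it. The number of updates has the optimal order when $n\ge6$ and the dither is small (Theorem~\ref{thm:count}). When $n\ge5$ and the input speed is bounded, a uniform exponential estimate is impossible if the trigger is replaced by a clock (Theorem~\ref{thm:clock}).

We retain the integrator, the zero-order hold and the sinusoidal demodulation of \cite{R}, but change both the update law and the trigger. Search directions come from the center-of-gravity method of Levin and Newman \cite{Lev,New}; cutting-plane centers have also been combined with line searches in \cite{BL}. The center-of-gravity method controls the best value found so far, whereas ESC must control the output at all times. A trigger can stop the motion when the output rises. It cannot act during the dwell time, however, so each motion must start inside a region already known to be good. Our scheme maintains a simplex with this property, and a volume argument shows that enlarging it takes only a fixed fraction of the updates.

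Several other ingredients are borrowed. The vanishing dither follows \cite{YDK1}, the random shift follows \cite{LSV}, and the vertex exchange is the one used for barycentric spanners \cite{AK}. The filtered threshold is related to \cite{G} and to nonmonotone line search \cite{ZH}.

Section~\ref{sec:prob} states the problem and the controller, and Section~\ref{sec:cl} derives properties of the closed loop. The main theorem is proved in Section~\ref{sec:main}, the lower bounds in Sections~\ref{sec:count} and~\ref{sec:clock}, and Section~\ref{sec:concl} concludes.

\emph{Notation:} $\|\cdot\|$ is the Euclidean norm, $\mathbf e_1,\dots,\mathbf e_n$ is the standard basis, and $s_+=\max\{s,0\}$. We write $\partial Q$ for the subdifferential, $\conv$ for the convex hull, $\vol$ for Lebesgue measure and $\gamma$ for the standard Gaussian measure on $\R^n$.

\section{Problem Formulation}\label{sec:prob}

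Consider the loop
\begin{equation}\label{eq:loop}
y(t)=Q(\theta(t)),\qquad \theta(t)=\hat\theta(t)+S(t),\qquad \dot{\hat\theta}(t)=u(t),
\end{equation}
where $S$ is the dither and $u$ is constant between consecutive update instants $0=t_0<t_1<\cdots$. The origin is placed at the initial estimate, so $\hat\theta(0)=0$ without loss of generality.

\begin{assumption}\label{as:Q}
The map $Q:\R^n\to\R$ is convex and coercive, that is, $Q(\theta)\to\infty$ as $\|\theta\|\to\infty$. The output $y$ is measured exactly.
\end{assumption}

The minimum value is $Q^*$ and the set of minimizers is $\Theta^*$. The controller knows no bound on $Q$, its derivatives or $\Theta^*$. Concave maximization is obtained by changing the sign of $y$.

\begin{assumption}\label{as:w}
The probing frequencies are $\omega_i=\omega_i'\omega$, where $\omega>0$ and $\omega'_1,\dots,\omega'_n$ are distinct positive integers.
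\end{assumption}

Set
\begin{equation}\label{eq:par}
T=\frac{2\pi}{\omega},\qquad q=\exp\Big(-\frac1{16n}\Big),\qquad s_k=\big(n+4(k-1)\big)T .
\end{equation}
The interval $[0,s_1]$ is used for initialization. For $k\ge1$, the interval $[s_k,s_{k+1})$ is called cycle $k$.

\subsection{Dither and Gradient Estimate}

The dither is zero except on the last quarter $[s_k+3T,s_{k+1}]$ of each cycle. There,
\begin{equation}\label{eq:dither}
S(t)=\frac{a_k}{\sqrt n}\big[\sin\omega_1t,\dots,\sin\omega_nt\big]^\top,\qquad
M(t)=\frac{2n}{a_k^2}S(t),\qquad
\hat G_k=\frac1T\int_{s_k+3T}^{s_{k+1}}M(t)y(t)\,dt .
\end{equation}
The signal $S$ is continuous, and $\|S(t)\|\le a_k$ in cycle $k$. Before probing, the estimate is shifted by $r_k\xi_k$. The vectors $\xi_k$ are independent and uniform on $[-n^{-1/2},n^{-1/2}]^n$. Given $a\in(0,1]$, we consider three tunings:
\begin{itemize}
\item[(T1)] $a_k=aq^{9k}$ and $r_k=aq^{4k}$, with no further condition on $Q$;
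\item[(T2)] $a_k=aq^{4k}$ and $r_k=0$, when $Q$ has a locally Lipschitz gradient;
\item[(T3)] $a_k=a$ and $r_k=0$, when $Q$ has a locally Lipschitz Hessian.
\end{itemize}
The last two are deterministic.

\subsection{Controller States}

At the start of cycle $k$, the controller stores a threshold $\upsilon_k$, a record point $\bar x_k$ with value $b_k=Q(\bar x_k)$, a simplex $\Delta_k$ and a polyhedron $P_k$.

During initialization, $\hat\theta$ visits $0,\mathbf e_1,\dots,\mathbf e_n$ along $n$ segments of duration $T$. From the values measured at these points, set
\[
\Delta_1=\conv\{0,\mathbf e_1,\dots,\mathbf e_n\},\qquad \upsilon_1=\max_{\Delta_1}Q+q,\qquad \bar x_1=0,\qquad P_1=\R^n .
\]
Let $z_k$ be the barycenter of $\Delta_k$, and let $\beta_0,\dots,\beta_n$ be the barycentric coordinates of $\Delta_k$, regarded as affine functions on $\R^n$. Thus $\beta_i(z_k)=1/(n+1)$. The target $c_k$ and the planned displacement $d_k$ are
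\begin{equation}\label{eq:d}
c_k=\frac1{\gamma(P_k)}\int_{P_k}\theta\,d\gamma(\theta),\qquad
\lambda_k=\max_i|\beta_i(c_k)-\beta_i(z_k)|,\qquad
d_k=\frac{c_k-z_k}{\max\{1,\lambda_k/4\}} .
\end{equation}

\subsection{Event-Triggered Control Mechanism}

\begin{definition}[Dynamic Output Triggering Condition]\label{def:etc}
In cycle $k$, the controller operates as follows.
\begin{enumerate}
\item The update instants are $s_k$, $s_k+T$, $\tau_k$ and $s_k+3T$, where
\begin{equation}\label{eq:trigger}
\tau_k=\min\Big\{s_k+2T,\ \inf\{t>s_k+T:\ \upsilon_k-y(t)\le0\}\Big\}.
\end{equation}
\item The control is
\begin{equation}\label{eq:u}
u(t)=\begin{cases}
(z_k-\hat\theta(s_k))/T, & t\in[s_k,s_k+T),\\
d_k/T, & t\in[s_k+T,\tau_k),\\
r_k\xi_k/(s_k+3T-\tau_k), & t\in[\tau_k,s_k+3T),\\
0, & t\in[s_k+3T,s_{k+1}).
\end{cases}
\end{equation}
The stopping point is $x_k=\hat\theta(\tau_k)$, and probing takes place at $w_k=x_k+r_k\xi_k$.
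\item The cycle is \emph{expanding} if $\lambda_k>4$ and $\tau_k=s_k+2T$. In that case $P_k'=P_k$, and $\Delta_k'$ is obtained from $\Delta_k$ by replacing vertex $i$ with $x_k$, where $i$ is the first index maximizing $|\beta_i(x_k)|$. Otherwise the cycle is \emph{cutting}, $\Delta_k'=\Delta_k$, and
\begin{equation}\label{eq:cut}
P_k'=\{\theta\in P_k:\ \hat G_k^\top(\theta-c_k)\le0\}.
\end{equation}
\item The record $\bar x_{k+1}$ is $x_k$ if $Q(x_k)<b_k$, and $\bar x_k$ otherwise. Then
\begin{equation}\label{eq:update}
\Delta_{k+1}=q^2\Delta_k'+(1-q^2)\bar x_{k+1},\qquad
\upsilon_{k+1}=q^2\upsilon_k+(1-q^2)b_{k+1}+q^{k+1}.
\end{equation}
Finally, $P_{k+1}=\R^n$ if $k+1$ is a power of two, and $P_{k+1}=P_k'$ otherwise.
\end{enumerate}
\end{definition}

In words, the estimate moves to the center of the simplex and heads toward $c_k$. It stops when the output reaches the threshold or when time runs out, and the gradient is then measured. The resets of $P_k$ discard old cuts, which may have been made with less accurate gradients.

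\section{Closed-Loop System}\label{sec:cl}

Assumptions~\ref{as:Q} and~\ref{as:w} are in force throughout this section.

\subsection{Invariance}

\begin{lemma}\label{lem:inv}
All cycles are well defined. For every $k\ge1$,
\begin{equation}\label{eq:inv}
Q\le\upsilon_k-q^k\ \text{ on }\Delta_k,\qquad
y\le\upsilon_k\ \text{ on }[s_k+T,\tau_k],\qquad
\upsilon_k\le\bar\upsilon:=\max_{\Delta_1}Q+16n .
\end{equation}
\end{lemma}

\noindent\textit{Proof:} By Theorem~\ref{thm:grunbaum} in the Appendix, a cut keeps a positive fraction of $\gamma(P_k)$. Hence $c_k$ exists. Replacing vertex $i$ of $\Delta_k$ with $x_k$ multiplies the volume by $|\beta_i(x_k)|$. In an expanding cycle, $x_k=z_k+d_k$ and $\max_i|\beta_i(x_k)-1/(n+1)|=4$, so
\begin{equation}\label{eq:grow}
\vol\Delta_k'\ge\tfrac72\vol\Delta_k>e\vol\Delta_k .
\end{equation}
In particular, no simplex is degenerate.

The first inequality in \eqref{eq:inv} holds for $k=1$. Suppose it holds for $k$. Then $y(s_k+T)=Q(z_k)<\upsilon_k$, and the second inequality follows from \eqref{eq:trigger} and continuity. So $Q\le\upsilon_k$ at every vertex of $\Delta_k'$, and hence on $\Delta_k'$. Convexity and \eqref{eq:update} give
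\[
Q\le q^2\upsilon_k+(1-q^2)b_{k+1}=\upsilon_{k+1}-q^{k+1}\quad\text{on }\Delta_{k+1},
\]
which completes the induction. Since $b_{k+1}\le Q(x_k)\le\upsilon_k$, we have $\upsilon_{k+1}\le\upsilon_k+q^{k+1}$. The third inequality follows from $q/(1-q)\le16n$. \hfill$\square$

\medskip
The set $\{Q\le\bar\upsilon\}$ is compact and contains $\Theta^*$, every $\Delta_k$ and every $x_k$. Fix a ball $B=\{\|\theta\|\le D\}$ that contains all points within distance $n+1$ of this set. The whole trajectory $\theta(t)$ lies in $B$. Let $L$ bound the subgradients of $Q$ on $B$. When they exist, let $\Lambda$ and $\Lambda'$ be Lipschitz constants of $\nabla Q$ and $\nabla^2Q$ on $B$. These constants appear only in the analysis.

\begin{lemma}\label{lem:exp}
At most $k/8+J_0$ of the first $k$ cycles are expanding, where $J_0=\ln(\vol B/\vol\Delta_1)$.
\end{lemma}

\noindent\textit{Proof:} The contraction in \eqref{eq:update} multiplies volume by $q^{2n}=e^{-1/8}$. If $J$ of the first $k$ cycles are expanding, \eqref{eq:grow} gives $\vol B\ge\vol\Delta_{k+1}\ge e^{J-k/8}\vol\Delta_1$. \hfill$\square$

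\subsection{Accuracy of the Gradient Estimate}

\begin{lemma}\label{lem:grad}
There are $Z,E\ge0$ such that, for all $k\ge1$ and $\theta\in B$,
\begin{equation}\label{eq:sub}
Q(\theta)\ge Q(x_k)+\hat G_k^\top(\theta-x_k)-Zq^{4k}-E .
\end{equation}
Under {\rm(T1)}, $E=0$ and $Z$ is an almost surely finite random variable. Under {\rm(T2)}, $E=0$ and $Z=2nD\Lambda$. Under {\rm(T3)}, $Z=0$ and $E=nD\Lambda'a^2$.
\end{lemma}

\noindent\textit{Proof:} Take $g_k\in\partial Q(w_k)$. The subgradient inequality at $w_k$ and $\|w_k-x_k\|\le r_k$ give
\begin{equation}\label{eq:sub0}
Q(\theta)\ge Q(x_k)+\hat G_k^\top(\theta-x_k)-2Lr_k-2D\|\hat G_k-g_k\|,\qquad\theta\in B .
\end{equation}
Let $R(v)=Q(w_k+v)-Q(w_k)-g_k^\top v$, which is convex and nonnegative. Over one period, $M$ has mean zero and $MS^\top$ has mean $I$. Since $\|M\|\le2n/a_k$,
\begin{equation}\label{eq:err}
\hat G_k-g_k=\frac1T\int_{s_k+3T}^{s_{k+1}}M(t)R(S(t))\,dt,\qquad
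\|\hat G_k-g_k\|\le\frac{2n}{a_k}\max_{\|v\|\le a_k}R(v).
\end{equation}

Under (T2), $R(v)\le\Lambda\|v\|^2/2$, so $\|\hat G_k-g_k\|\le n\Lambda q^{4k}$. Under (T3), the quadratic Taylor term of $R$ contributes an odd $T$-periodic integrand, whose integral is zero. The remainder is at most $\Lambda'a^3/6$ in absolute value, so $\|\hat G_k-g_k\|\le n\Lambda'a^2/3$. In both cases \eqref{eq:sub0} yields \eqref{eq:sub}.

Under (T1), put $l=\sqrt n\,a_k$ and $\rho=r_k/\sqrt n$. The ball of radius $a_k$ lies in $\conv\{\pm l\mathbf e_i\}$. Therefore
\[
\max_{\|v\|\le a_k}R(v)\le\sum_{i=1}^n\big[R(l\mathbf e_i)+R(-l\mathbf e_i)\big]
=\sum_{i=1}^n\big[Q(w_k+l\mathbf e_i)+Q(w_k-l\mathbf e_i)-2Q(w_k)\big]=:W_k .
\]
The point $x_k$ is determined by $\xi_1,\dots,\xi_{k-1}$. Condition on these vectors and on all coordinates of $\xi_k$ except the $i$th. The $i$th coordinate $s$ of $r_k\xi_k$ is then uniform on $[-\rho,\rho]$. Write $\psi(s)=Q(w_k)-Q(w_k-l\mathbf e_i)$ as a function of $s$, and note that $|\psi|\le Ll$ on $[-\rho,\rho+l]$. The conditional mean of the $i$th summand is
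\[
\frac1{2\rho}\int_{-\rho}^{\rho}\big[\psi(s+l)-\psi(s)\big]ds
=\frac1{2\rho}\Big(\int_\rho^{\rho+l}\psi\,ds-\int_{-\rho}^{-\rho+l}\psi\,ds\Big)\le\frac{Ll^2}{\rho}.
\]
Thus $\mathbb E[W_k/a_k]\le n^{5/2}La_k/r_k=n^{5/2}Lq^{5k}$. The variable
\[
Z=2L+4nD\sum_{k\ge1}q^{-4k}W_k/a_k
\]
has finite mean, and it satisfies \eqref{eq:sub} by \eqref{eq:sub0} and \eqref{eq:err}. \hfill$\square$

\section{Dynamic Event-Triggering for Convex Maps}\label{sec:main}

Theorem~\ref{thm:main} bounds the measured output at all times, including the searching and probing phases.

\begin{theorem}\label{thm:main}
Consider the loop \eqref{eq:loop} with the controller of Definition~\ref{def:etc}, under Assumptions~\ref{as:Q} and~\ref{as:w}. Let $\omega>0$, $a\in(0,1]$ and the initial condition be arbitrary, and put
\[
m=\frac1{64nT}=\frac{\omega}{128\pi n},\qquad \tau^*=\frac{T}{4(n+1)} .
\]
\begin{enumerate}
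\item[(a)] Under {\rm(T2)}, and almost surely under {\rm(T1)}, there is a finite $M_y$ such that
\begin{equation}\label{eq:mainy}
0\le y(t)-Q^*\le M_ye^{-mt}\qquad\text{for all }t\ge0 .
\end{equation}
Under {\rm(T1)}, $M_y$ is random. Under {\rm(T2)}, it depends only on $n$, $D$, $L$ and $\Lambda$.
\item[(b)] Under {\rm(T3)}, $0\le y(t)-Q^*\le M_ye^{-mt}+\mathcal O(a^2)$ for all $t\ge0$, with constants independent of $a$ and $\omega$.
\item[(c)] Suppose also that $Q(\theta)-Q^*\ge\mu\dist(\theta,\Theta^*)^p$ near $\Theta^*$, for some unknown $\mu>0$ and $p\ge1$. Then $\dist(\theta(t),\Theta^*)\le M_\theta e^{-mt/p}$ in case {\rm(a)}, for a finite $M_\theta$. In case {\rm(b)}, a term $\mathcal O(a^{2/p})$ is added.
\item[(d)] Under each tuning and for every realization, $t_{j+1}-t_j\ge\tau^*$ for all $j$. At most $64nmt+2$ updates occur in $[0,t]$, and $\|u(t)\|\le8(n+1)D/T$.
\end{enumerate}
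\end{theorem}

\noindent\textit{Proof:} Part A proves (a)--(c), and Part B proves (d). The constants $C_1,C_2,\dots$ depend only on $n$, $D$, $L$ and $Z$.

\medskip\noindent\underline{\it A. Convergence Analysis}

\medskip\noindent\emph{Step 1: progress between resets.} Fix $\theta^*\in\Theta^*$. A ball of radius $\rho\le1$ about $\theta^*$ lies in $B$, so its Gaussian measure is at least $\gamma_0\rho^n$, where $\gamma_0=\gamma_0(n,D)>0$. Choose $C_1$ with $\gamma_0C_1^n>e^{J_0/3}$. Let $N\in\{1,2,4,\dots\}$ satisfy
\begin{equation}\label{eq:adm}
\rho:=C_1q^{4N}\le1,\qquad \delta:=Zq^{4N}+E\le q^{2N}.
\end{equation}
We claim that
\begin{equation}\label{eq:epoch}
b_{2N}-Q^*\le L\rho+\delta .
\end{equation}
Suppose not. For $N\le k<2N$ we have $Q(x_k)\ge b_{2N}$. Hence \eqref{eq:sub} gives, whenever $\|\theta-\theta^*\|\le\rho$,
\begin{equation}\label{eq:keep1}
\hat G_k^\top(\theta-x_k)\le Q^*+L\rho-b_{2N}+\delta<0 .
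\end{equation}
In particular, $\hat G_k\ne0$.

Next we show that every cutting cycle in this range satisfies
\begin{equation}\label{eq:keep2}
\hat G_k^\top(x_k-c_k)\le0 .
\end{equation}
If $\tau_k=s_k+2T$, then $\lambda_k\le4$ and $x_k=c_k$. Otherwise $Q(x_k)=\upsilon_k$, so $x_k\ne z_k$, and $c_k-x_k$ is a nonnegative multiple of $x_k-z_k$. By \eqref{eq:sub} with $\theta=z_k$, \eqref{eq:inv} and \eqref{eq:adm},
\[
\hat G_k^\top(x_k-z_k)\ge Q(x_k)-Q(z_k)-\delta\ge q^k-\delta\ge0 .
\]
This proves \eqref{eq:keep2}.

Adding \eqref{eq:keep1} and \eqref{eq:keep2} shows that the ball of radius $\rho$ about $\theta^*$ survives every cut with $N\le k<2N$. Since $P_N=\R^n$, the ball lies in $P'_{2N-1}$. By Lemma~\ref{lem:exp}, at least $3N/4-J_0$ of these cycles are cutting. By Theorem~\ref{thm:grunbaum}, each cut multiplies the Gaussian measure by at most $1-1/e\le e^{-1/3}$. Therefore
\[
\gamma_0C_1^nq^{4nN}\le\gamma(P'_{2N-1})\le e^{J_0/3-N/4}=e^{J_0/3}q^{4nN}.
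\]
This contradicts the choice of $C_1$ and proves \eqref{eq:epoch}.

\medskip\noindent\emph{Step 2: the record value.} Choose $\varepsilon_0>0$ with $2\varepsilon_0\le q^2$, $2C_1\varepsilon_0\le1$ and $Z\sqrt{2\varepsilon_0}\le1/2$. Given $k$, put $\varepsilon=q^k+E$.

If $\varepsilon\le\varepsilon_0$, let $N$ be the largest power of two with $q^{2N}\ge2\varepsilon$. Then $2N\le k$ and $q^{4N}<2\varepsilon$. Condition \eqref{eq:adm} holds, because
\[
C_1q^{4N}\le2C_1\varepsilon_0\le1,\qquad Zq^{4N}\le Z\sqrt{2\varepsilon_0}\,q^{2N}\le\tfrac12q^{2N},\qquad E\le\varepsilon\le\tfrac12q^{2N}.
\]
As $b_k$ is nonincreasing, \eqref{eq:epoch} gives $b_k-Q^*\le(2LC_1+2Z+1)\varepsilon$. If $\varepsilon>\varepsilon_0$, then $b_k-Q^*\le2LD\le(2LD/\varepsilon_0)\varepsilon$. In both cases,
\begin{equation}\label{eq:record}
b_k-Q^*\le C_2(q^k+E).
\end{equation}

\medskip\noindent\emph{Step 3: the threshold.} Put $\alpha_k=q^{-k}(\upsilon_k-Q^*-C_2E)$. Equations \eqref{eq:update} and \eqref{eq:record} give $\alpha_{k+1}\le q\alpha_k+C_2+1$. Also $\alpha_1\le(2LD+1)/q$. Hence $\alpha_k$ is bounded above, and
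\begin{equation}\label{eq:thr}
\upsilon_k-Q^*\le C_3(q^k+E).
\end{equation}

\medskip\noindent\emph{Step 4: the output.} On $[s_k+T,\tau_k]$ we have $y\le\upsilon_k$. On $[\tau_k,s_{k+1}]$ we have $\|\theta(t)-x_k\|\le r_k+a_k$, which gives $y\le\upsilon_k+2Lq^{4k}$ under (T1) and (T2). Under (T3), $\theta=x_k+S$ on this interval, and
\[
Q(x_k+S)+Q(x_k-S)\le2Q(x_k)+\Lambda a^2 .
\]
Since $Q(x_k-S)\ge Q^*$, it follows that $y-Q^*\le2(\upsilon_k-Q^*)+\Lambda a^2$.

On $[s_k,s_k+T]$, convexity gives $y\le\max\{y(s_k),Q(z_k)\}$. Here $Q(z_k)\le\upsilon_k$, and for $k\ge2$ the value $y(s_k)$ is covered by the preceding cycle. On $[0,s_1]$ we have $y\le\upsilon_1$.

By \eqref{eq:thr}, therefore, $y-Q^*\le C_4q^k$ throughout cycle $k$, with an additional $\mathcal O(a^2)$ under (T3). The bound for $k=1$ also covers the initialization. For $t\le s_{k+1}=(n+4k)T$, we have $q^k\le e^{1/64}e^{-mt}$. This proves (a) and (b).

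By compactness, the growth condition in (c) holds on all of $B$ with a smaller $\mu>0$. Taking $p$th roots in (a) and (b) proves (c).

\medskip\noindent\underline{\it B. Avoidance of Zeno Behavior}

\medskip
Every inter-execution interval other than $[s_k+T,\tau_k)$ lasts at least $T$. At time $s_k+T$, all barycentric coordinates of $\hat\theta$ equal $1/(n+1)$. By \eqref{eq:d} and \eqref{eq:u}, they then change at a rate of at most $4/T$. They remain nonnegative for a time $T/(4(n+1))=\tau^*$. During this time $\theta=\hat\theta\in\Delta_k$, so $y\le\upsilon_k-q^k$ and the trigger cannot fire. Thus $\tau_k\ge s_k+T+\tau^*$.

The update instants are the multiples of $T$, except that each $s_k+2T$ may be advanced by less than $T$. So $[0,t]$ contains at most $t/T+2=64nmt+2$ of them. Finally, $z_k$ and $z_k+d_k/(4(n+1))$ both lie in $\Delta_k\subset B$, so $\|d_k\|\le8(n+1)D$. The other control values have norm at most $2D/T$. \hfill$\square$

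\begin{remark}
The quadratic maps of \cite{R} satisfy {\rm(c)} with $p=2$. With the constant amplitude {\rm(T3)}, Theorem~\ref{thm:main} gives both estimates in \eqref{eq:source}, with rate $m/2$ for the input and without the terms in $1/\omega$. They hold globally, at every frequency, and without prior bounds on the Hessian. With {\rm(T2)}, the terms in $a$ disappear as well. The theorem is a convergence estimate and does not assert Lyapunov stability, since the controller explores even when it starts at a minimizer.
\end{remark}

\section{Number of Control Updates}\label{sec:count}

Let $\mathcal Q_n$ be the class of convex maps on $\R^n$ that are bounded below, have a $1$-Lipschitz gradient, and satisfy
\[
Q(\theta)\ge\inf Q+1\quad\text{whenever }\|\theta\|\ge20 .
\]
Such a map has a minimizer with $\|\theta^*\|<20$, and $\max_{\Delta_1}Q\le Q^*+21^2/2$. Convexity gives $Q(\theta)-Q^*\ge\|\theta-\theta^*\|/40$ for $\|\theta\|\ge20$. Hence $D$, $L$ and $\Lambda$ can be chosen to depend only on $n$. Under (T2), estimate \eqref{eq:mainy} therefore holds on all of $\mathcal Q_n$ with one constant $M_n\ge1$, independent of $a$.

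Given $\varepsilon\in(0,1)$, take $a=\sqrt\varepsilon$. The output then enters and remains in $[Q^*,Q^*+\varepsilon]$ after at most
\begin{equation}\label{eq:upper}
64\,n\ln(M_n/\varepsilon)+2
\end{equation}
updates. The amplitude $\sqrt\varepsilon$ is the one for which the residual $\mathcal O(a^2)$ in \eqref{eq:source} has order $\varepsilon$. Theorem~\ref{thm:count} shows that, for such dithers, \eqref{eq:upper} is optimal up to an absolute factor as $\varepsilon\to0$.

\begin{theorem}\label{thm:count}
For every $n\ge6$ there is $\varepsilon_n>0$ such that the following holds for $0<\varepsilon<\varepsilon_n$. Consider any scheme of the form \eqref{eq:loop} whose dither, update instants and held controls are deterministic causal functions of the output, with $\|S(t)\|\le\sqrt\varepsilon$. There is $Q\in\mathcal Q_n$ on which $y(t)-Q^*>\varepsilon$ until more than
\[
\frac1{15}\Big\lfloor\frac n6\Big\rfloor\ln\frac1\varepsilon
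\]
updates have been made.
\end{theorem}

The classical bound of order $n\ln(1/\varepsilon)$ \cite{NY} counts queries at single points. It does not apply here, because one update can reveal the map on a tube around an entire line. The proof combines an adversarial construction in the style of \cite{NY}, local smoothing as in \cite{GN}, and the freezing of tight constraints used in discrepancy theory \cite{LM}. Symbols introduced in this proof and the next are local to them.

\medskip\noindent\textit{Proof:} Put $\ell_1=\{0\}$, and let $\ell_{k+1}$ be the line carrying the $k$th segment of $\hat\theta$. This ``line'' is a point if the held control is zero, and we put $\ell_{k+1}=\ell_k$ if there is no $k$th segment. We use only one consequence of causality. If a second map agrees with $Q$ within a distance $\eta>\sqrt\varepsilon$ of $\ell_1,\dots,\ell_k$, then it generates the same $\ell_2,\dots,\ell_{k+1}$.

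Define
\[
\nu=\lfloor n/6\rfloor,\qquad\rho_i=\frac{40^{-i}}{2\sqrt\nu},\qquad N=\nu I,\qquad\eta=\frac{\rho_{I-1}^2}{16N},
\]
where $I$ is the largest positive integer for which $\eta>\sqrt\varepsilon$. Then $I\sim\ln(1/\varepsilon)/(4\ln40)$ as $\varepsilon\to0$, and $4\ln40<15$. It therefore suffices to keep the error above $\varepsilon$ on the first $N-1$ segments. Divide the indices $1,\dots,N$ into consecutive stages $i=0,\dots,I-1$ of $\nu$ indices each.

\medskip\noindent\underline{\it A. Choice of Directions}

\medskip
Given $\ell_1,\dots,\ell_k$, we will choose a unit vector $g_k$, so that the vectors of each stage are orthonormal. Let $v_i$ be their sum in stage $i$. Put $o_0=0$ and $o_{i+1}=o_i-\rho_iv_i$. Then
\begin{equation}\label{eq:centers}
\|o_{i'}-o_i\|\le2\sqrt\nu\,\rho_i\quad(i'\ge i),\qquad\|o_I\|\le1 .
\end{equation}
The subspace $E_{j,i}=\operatorname{span}(\ell_j-o_i)$ has dimension at most two. We require $g_k\perp E_{j,i}$ whenever $j\le k$ both belong to stage $i$. For $k$ in stage $i$ and $j$ in stage $i-\alpha$, $\alpha\ge1$, we require
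\begin{equation}\label{eq:near}
|g_k^\top x|\le\frac{2^{\alpha+1}}{\sqrt\nu}\|x\|\quad(x\in E_{j,i}),\qquad|g_j^\top v_i|\le2^{\alpha+1}.
\end{equation}

To achieve this, form a list $\mathcal W$ at the start of stage $i$. For each $j$ in an earlier stage $i-\alpha$, include $g_j$ and an orthonormal basis of $E_{j,i}$, all multiplied by $2^{-\alpha}$. The matrix $\sum_{w\in\mathcal W}ww^\top$ has trace at most $3\nu\sum_{\alpha\ge1}4^{-\alpha}=\nu$. Its eigenvectors with eigenvalue at most one thus span a subspace $V$ of codimension at most $\nu$, and
\begin{equation}\label{eq:V}
\sum_{w\in\mathcal W}(w^\top x)^2\le\|x\|^2\qquad(x\in V).
\end{equation}

At index $k$, let $v\in V$ be the sum of the vectors already chosen in this stage. Call $w\in\mathcal W$ frozen if $|w^\top v|\ge1$. By \eqref{eq:V}, at most $\|v\|^2\le\nu$ vectors are frozen. Let $V'$ be the subspace of $V$ orthogonal to the frozen vectors, to the earlier $g_j$ of this stage, and to $E_{j,i}$ for all $j\le k$ in this stage. Then $\dim V'\ge n-5\nu\ge\nu$.

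The polyhedron $\{x\in V':|w^\top x|\le1\text{ for all }w\in\mathcal W\}$ contains a point $x$ with $\|x\|\ge\sqrt\nu$. This is clear if it is unbounded. Otherwise it has a vertex, where at least $\nu$ constraints are active, and \eqref{eq:V} applies. Put $g_k=x/\|x\|$.

Then $|w^\top g_k|\le1/\sqrt\nu$ for all $w\in\mathcal W$, which gives the first bound in \eqref{eq:near}. Each $w^\top v$ changes by at most one per step, and stops changing once $w$ is frozen. So $|w^\top v_i|\le2$, which gives the second bound.

\medskip\noindent\underline{\it B. Construction of the Map}

\medskip
For $k$ in stage $i$, define the convex $1$-Lipschitz function
\[
F_k(\theta)=\rho_i\max\Big\{\frac{\rho_i}2+g_k^\top(\theta-o_i),\ \frac{\|\theta-o_i\|}{\sqrt\nu}-2\rho_i\Big\}.
\]
These functions have three properties.

(i) $F_k\ge\rho_{I-1}^2/2=8N\eta$ on $\ell_k$, because $g_k\perp E_{k,i}$.

(ii) $F_k(o_I)\le0$. The second entry of the maximum is nonpositive by \eqref{eq:centers}. By \eqref{eq:near} and $g_k^\top v_i=1$, the first entry is at most
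\[
\rho_i\Big(\frac12-1+\sum_{\alpha\ge1}40^{-\alpha}2^{\alpha+1}\Big)=\rho_i\Big(\frac2{19}-\frac12\Big)<0 .
\]

(iii) $F_k\le F_j$ on $\ell_j$ for $j<k$. If $j$ is also in stage $i$, the two functions coincide on $\ell_j$. Otherwise let $j$ be in stage $i-\alpha$, let $\theta\in\ell_j$, and put $H=F_j(\theta)/\rho_{i-\alpha}\ge\rho_{i-\alpha}/2$. By \eqref{eq:centers},
\[
\|\theta-o_i\|/\sqrt\nu\le H+4\rho_{i-\alpha}\le9H .
\]
Using \eqref{eq:near},
\[
F_k(\theta)\le\rho_i\,(1+9\cdot2^{\alpha+1})H\le20\cdot2^\alpha\,40^{-\alpha}\rho_{i-\alpha}H\le F_j(\theta).
\]

Now set
\[
\Phi_k=\max_{j\le k}(F_j-4j\eta),\qquad
\tilde\Phi_k(\theta)=\min_x\Big\{\Phi_k(x)+\frac{\|x-\theta\|^2}{2\eta}\Big\},\qquad
Q_k=\frac\eta2\tilde\Phi_k+\frac14(\|\theta\|-1)_+^2 .
\]
The Moreau envelope $\tilde\Phi_k$ is convex and $1$-Lipschitz, with a $(1/\eta)$-Lipschitz gradient. It satisfies $\Phi_k-\eta/2\le\tilde\Phi_k\le\Phi_k$, and its defining minimum is attained within distance $\eta$ of $\theta$. Hence $\nabla Q_k$ is $1$-Lipschitz. Also $Q_k(\theta)-Q_k(0)\ge(\|\theta\|-1)^2/4-\|\theta\|/2\ge1$ for $\|\theta\|\ge20$. Thus $Q_k\in\mathcal Q_n$.

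The map $Q_k$ depends only on $\ell_1,\dots,\ell_k$. Define $\ell_{k+1}$ recursively as the line of the $k$th segment when the scheme runs on $Q_k$. By (iii), for $j<k$ we have $F_k-4k\eta\le F_j-4j\eta$ within distance $2\eta$ of $\ell_j$. So $Q_k=Q_{k-1}$ within distance $\eta$ of $\ell_1,\dots,\ell_{k-1}$. By causality and induction, the first $N-1$ segments of the run on $Q_N$ lie on $\ell_2,\dots,\ell_N$.

Within distance $\eta$ of these lines, (i) gives $\tilde\Phi_N\ge8N\eta-\eta-4N\eta-\eta/2>2\eta$, and hence $Q_N>\eta^2$. By (ii) and \eqref{eq:centers}, $\min Q_N\le Q_N(o_I)\le0$. The error on the first $N-1$ segments therefore exceeds $\eta^2>\varepsilon$. \hfill$\square$

\section{Periodic and Self-Triggered Extremum Seeking}\label{sec:clock}

A periodic implementation of the trigger is proposed in \cite[Section 6]{R}. In model-based stabilization, periodic and self-triggered implementations can preserve the convergence rate on compact sets \cite{PM}. On $\mathcal Q_n$, they cannot match the uniform exponential estimate of Section~\ref{sec:count}.

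\begin{definition}[Clocked Scheme]\label{def:clock}
A clocked scheme with parameters $h,V>0$ starts at $\theta(0)=0$ and has decision times $t_0=0$, $t_{j+1}\ge t_j+h$. At time $t_j$ it selects $t_{j+1}$ and the entire input path $\theta$ on $[t_j,t_{j+1}]$, dither included, as deterministic functions of the output on $[0,t_j]$. The path is $V$-Lipschitz for every $Q\in\mathcal Q_n$.
\end{definition}

This covers deterministic periodic, self-triggered and periodic event-triggered schemes of bounded speed, with any memory and any dither. The controller of Definition~\ref{def:etc} with (T2) is also deterministic, and it has a dwell time and a uniform speed bound on $\mathcal Q_n$. It is not clocked only because $\tau_k$ is not fixed in advance.

\begin{theorem}\label{thm:clock}
Let $n\ge5$. Suppose that a clocked scheme satisfies $y(t)-Q^*\le C(1+t)^{-p}$ for all $t\ge0$ and all $Q\in\mathcal Q_n$, with one constant $C$. Then
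\[
p\le2+\frac4{n-4}.
\]
\end{theorem}

\noindent\textit{Proof:} Assume $p>2$ and put $\varrho_j=C(1+jh)^{-p}$. By inserting decision times at which the plan is left unchanged, we may assume $h\le t_{j+1}-t_j\le2h$. Write $\theta=(x,z)\in\R^{n-2}\times\R^2$. Let $U$ be the closed unit ball of $\R^{n-2}$, and let $\Pi$ be the projection onto $U$. Fix an integer $N\ge1$.

\medskip\noindent\underline{\it A. Hiding the Minimizer}

\medskip
Let $\mathcal F$ be the set of smooth $f:\R^2\to\R$ whose Hessian eigenvalues lie in a compact subset of $(1/16,1/8)$ and whose minimizer satisfies $\|z_f\|<1$. Put
\[
Q^f(x,z)=\tfrac14\dist(x,U)^2+f(z).
\]
If $\|\theta\|\ge20$, then $\|x\|\ge14$ or $\|z\|\ge14$, so $Q^f(\theta)\ge\min f+5$. Thus $Q^f\in\mathcal Q_n$.

For every $j$ there is $f\in\mathcal F$ such that the run on $Q^f$ has $z(t)\ne z_f$ on $[0,t_j]$. For $j=0$, take any $f$ with $z_f\ne0$. Suppose $f$ works for $j$. Let $\chi$ be a smooth compactly supported function equal to one near $z_f$ and to zero near $z([0,t_j])$. The Lipschitz curve $z([0,t_{j+1}])$ has zero area, so it misses points $\zeta$ arbitrarily close to $z_f$. As $\zeta\to z_f$, we have $\nabla f(\zeta)\to0$. For $\zeta$ close enough, the function
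\[
f(z)-\chi(z)\nabla f(\zeta)^\top z
\]
therefore belongs to $\mathcal F$ and has minimizer $\zeta$. It produces the same output up to $t_j$, and hence the same path up to $t_{j+1}$. So it works for $j+1$.

Fix $f$ that works for $j=N$, and put $f^*=\min f$. The curve $\Pi x(t)$, $t\le t_N$, has length at most $2VhN$. Its $r$-neighborhood is covered by at most $1+2VhN/r$ balls of radius $2r$. Each ball covers a fraction $\mathcal O(r^{n-3})$ of the unit sphere of $\R^{n-2}$. Take
\[
r=cN^{-1/(n-4)},
\]
with $c\in(0,1]$ small and depending only on $n$, $V$ and $h$. Then some unit vector $v$ is at distance at least $r$ from the curve, and so
\begin{equation}\label{eq:cap}
v^\top\Pi x(t)\le1-r^2/2\qquad(t\le t_N).
\end{equation}

\medskip\noindent\underline{\it B. Indistinguishable Maps}

\medskip
Put $\alpha=f(z)-f^*$ and $\beta=\kappa\|x-v\|^2$. Choose $\kappa\in(0,1/40]$ so small that $\beta<\alpha$ along the path up to $t_N$. Define
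\[
G(x,z)=\Gamma(\alpha,\beta),\qquad\Gamma(\alpha,\beta)=\alpha+\frac{(\beta-\alpha)_+^2}{2\beta},\qquad\Gamma(\alpha,0)=\alpha .
\]
On the nonnegative quadrant, $\Gamma$ is convex and nondecreasing in each argument, and $\Gamma\ge\max\{\alpha,\beta/2\}$. Hence $G$ is convex. Its gradient is continuous, and is locally Lipschitz away from the point $(v,z_f)$.

Where $\alpha>\beta$, we have $G=\alpha$ and $\|\nabla^2G\|\le1/8$. Where $\alpha<\beta$,
\[
\nabla^2G=\frac\alpha\beta\nabla^2\alpha+\frac12\Big(1-\frac{\alpha^2}{\beta^2}\Big)\nabla^2\beta+\frac{ww^\top}\beta,\qquad w=\nabla\alpha-\frac\alpha\beta\nabla\beta .
\]
The two gradients are orthogonal, with $\|\nabla\alpha\|^2\le\alpha/4$ and $\|\nabla\beta\|^2=4\kappa\beta$. Therefore $\|\nabla^2G\|\le\frac18+\kappa+\frac14+4\kappa\le\frac12$. The set $\{\alpha=\beta\}$ has measure zero, so $\nabla G$ is $\frac12$-Lipschitz.

For $\mu\in[0,1]$, let $U_\mu=\{x\in U:v^\top x\le\mu\}$ and
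\[
Q_\mu(x,z)=f^*+G(x,z)+\tfrac14\dist(x,U_\mu)^2 .
\]
Then $Q_\mu\ge Q^f$, and evaluation at $(\mu v,z_f)$ gives
\begin{equation}\label{eq:minmu}
f^*\le\min Q_\mu\le f^*+\kappa(1-\mu)^2/2 .
\end{equation}
It follows that $Q_\mu\in\mathcal Q_n$. Moreover, $Q_1=Q^f$ along the path up to $t_N$, so the runs on these two maps coincide up to that time.

\medskip\noindent\underline{\it C. Rate Estimate}

\medskip
Consider the run on $Q_1$. For $j\ge N$, put
\[
\mu_j=\max\Big\{1-r^2/2,\ \max_{t\le t_j}v^\top\Pi x(t)\Big\}.
\]
By \eqref{eq:cap}, $\mu_N=1-r^2/2$. We have $\min Q_1=f^*$, $G\ge\beta/2$ and $\|x(t_j)-v\|\ge\|\Pi x(t_j)-v\|\ge1-\mu_j$. The assumed estimate at time $t_j$ thus gives
\begin{equation}\label{eq:muj}
\kappa(1-\mu_j)^2/2\le\varrho_j .
\end{equation}
In particular, $\mu_j\to1$.

For $t\le t_j$, the point $\Pi x(t)$ lies in $U_{\mu_j}$, so $Q_{\mu_j}(\theta(t))=Q_1(\theta(t))$. The scheme therefore follows the same path on $Q_{\mu_j}$ up to $t_{j+1}$. If $\mu_{j+1}>\mu_j$, then $v^\top x(t)\ge v^\top\Pi x(t)=\mu_{j+1}$ at some $t\in(t_j,t_{j+1}]$. At that time, $\dist(x(t),U_{\mu_j})\ge\mu_{j+1}-\mu_j$. The assumed estimate for $Q_{\mu_j}$, together with \eqref{eq:minmu} and \eqref{eq:muj}, gives
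\[
\tfrac14(\mu_{j+1}-\mu_j)^2\le Q_{\mu_j}(\theta(t))-f^*\le2\varrho_j .
\]
Summing over $j\ge N$,
\[
\frac{c^2}2N^{-2/(n-4)}=\sum_{j\ge N}(\mu_{j+1}-\mu_j)\le\sum_{j\ge N}\sqrt{8\varrho_j}=\mathcal O(N^{1-p/2}).
\]
The constants do not depend on $N$. Letting $N\to\infty$ yields $p/2-1\le2/(n-4)$. \hfill$\square$

\section{Conclusion}\label{sec:concl}

With a different update law and trigger, the exponential output estimate of \cite{R} extends from quadratic maps to all coercive convex maps, almost surely in the nonsmooth case. It becomes global and exact, and neither its rate nor its dwell time depends on the map. For the deterministic schemes and dimensions covered by Theorems~\ref{thm:count} and~\ref{thm:clock}, the number of updates has the optimal order, and a uniform exponential estimate requires a trigger that can act between clock instants.

These results assume a static map and exact measurements. They count control updates and not arithmetic operations. Exact centroids are expensive in high dimension, and their approximation by sampling \cite{BV} has not been analyzed here. The numerical constants are not optimized, and no simulations are reported. Measurement noise and plant dynamics remain to be treated. It is also open whether the dwell time, which has order $1/(n^2m)$, can be raised to the order $1/(nm)$ of the average inter-execution time.

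\appendix
\section{Cuts Through the Centroid}

The following is the log-concave version \cite[Lemma 5.12]{LV} of Gr\"unbaum's inequality \cite{Gr}.

\begin{theorem}\label{thm:grunbaum}
For a probability distribution on $\R^n$ with a log-concave density, every closed half-space containing the centroid has probability at least $1/e$.
\end{theorem}

The normalized restriction of $\gamma$ to a convex set of positive measure has a log-concave density. Applying the theorem to both sides of the hyperplane in \eqref{eq:cut} gives $1/e\le\gamma(P_k')/\gamma(P_k)\le1-1/e$ when $\hat G_k\ne0$. When $\hat G_k=0$, the cut leaves $P_k$ unchanged.

\end{document}
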